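\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Kc}{\mathcal K}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ran}{Ran}

\title{Flexibility and rigidity for the minimum energy\\
Riccati equation of a class of parabolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which operators are limits of solutions of the non-standard Riccati Equation (RE) attached to the minimum energy problem for $y'=Ay+Bu$. We assume that $A$ is unbounded and exponentially stable, that $BB^*$ is coercive, and that the infinite horizon controllability operator has range in $D(A)$. The linear Landau-Ginzburg model is an example. Solutions are required, like the value function, to be $C^1$ in the operator norm of the reachable space and to satisfy the RE on all of $D(A)$.

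We prove an $h$-principle: every strict subsolution becomes a solution after an arbitrarily small trace class correction (Theorem \ref{th:h}). Hence the norm closure of the set of stationary solutions is the whole convex set defined by the Riccati inequality, and a smooth nonnegative solution can follow the value function for a while and later vanish identically. Any amount $\sigma>0$ of additional spatial regularity excludes such branching, provided the controllability operator has the matching regularity (Theorem \ref{th:uniq}). In the selfadjoint commuting case, regularity $\sigma=1/2$ forces stationary solutions to be projections, and no smaller exponent does so if the spectrum is not lacunary. In that case we also find the best universal gap between the infinite horizon value function and the other $\sigma$-regular stationary solutions (Theorem \ref{th:stat}).
\end{abstract}

\tableofcontents

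\section{Introduction}

The subject of this paper is the equation satisfied by the least energy needed to steer a linear system from the equilibrium $0$ to a given state. In the physics of non-equilibrium states this energy is a large deviation rate function, and one would like to single it out among the solutions of a Hamilton-Jacobi-Bellman equation (see \cite{BDGJL}). Acquistapace and Gozzi \cite{AG1,AG2} studied the linear quadratic case, where the equation becomes a Riccati Equation (RE) with unbounded solutions and an unusual sign in the linear part.

We look at the set of all solutions and ask what its closure is. This measures how much the RE knows about the control problem. In finite dimension the stationary solutions, suitably normalized, form a closed set of projections, and no solution can branch from another. For the systems considered here both facts fail, even for solutions as smooth in time as the value function and with the same domain.

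\subsection{The problem and the main results}

Let $X$ and $U$ be real separable Hilbert spaces. Consider the system
\[
y'(s)=Ay(s)+Bu(s),\qquad y(0)=0,
\]
and let $V(t,x)$ be the infimum of $\frac12\int_0^t\|u(s)\|_U^2\ud s$ over the controls with $y(t)=x$. In terms of the controllability operators
\[
Q_tz=\int_0^te^{sA}BB^*e^{sA^*}z\ud s,\qquad 0<t\le\infty,
\]
one has $V(t,x)=\frac12\|Q_t^{-1/2}x\|^2$ (see \cite[Theorem 2.7]{AG1}). The RE is
\begin{equation}\label{eq:RE}
\frac{\mathrm d}{\mathrm dt}\ip{R(t)x}{y}=-\ip{Ax}{R(t)y}-\ip{R(t)x}{Ay}-\ip{B^*R(t)x}{B^*R(t)y}_U .
\end{equation}
Following \cite{AG1}, we describe the unbounded unknown $R(t)$ through $P(t)=Q_\infty R(t)$, which is bounded on the reachable space $H=\Ran Q_\infty^{1/2}$. The value function corresponds to $P_V(t)=Q_\infty Q_t^{-1}$, and its infinite horizon version to $P=I$.

Throughout, $A$ is unbounded and exponentially stable, $BB^*$ is coercive and $\Ran Q_\infty\subseteq D(A)$. Then $Q_t^{-1}$ satisfies \eqref{eq:RE} for all $x,y\in D(A)$, and $P_V$ is smooth in the norm of $\Lc(H)$. We require of every solution that it satisfy \eqref{eq:RE} on all of $D(A)$ and be $C^1$ in that norm. Our results are the following.
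\begin{itemize}
\item \emph{Flexibility.} Every strict subsolution can be approximated by solutions in the trace norm of $H$, together with its time derivative (Theorem \ref{th:h}). So the stationary solutions are norm dense in the convex set of solutions of the Riccati inequality (Corollary \ref{cor:closure}); for instance, they accumulate at $\frac12I$. Moreover, for any $0<t_1<t_2$ some nonnegative $C^\infty$ solution equals $P_V$ up to time $t_1$ and $0$ from time $t_2$ on (Corollary \ref{cor:branch}).
\item \emph{Uniqueness.} Every solution leaves $D(A)$ invariant. Roughly speaking, we call it $\sigma$-regular if it also leaves $D((-A)^{1+\sigma})$ invariant. For $0<\sigma\le\frac12$, a $\sigma$-regular solution which meets $P_V$ at one time is $P_V$ (Theorem \ref{th:uniq}). This needs a matching assumption on $Q_\infty$, which is automatic if $A$ is selfadjoint and commutes with $BB^*$.
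\item \emph{A second threshold.} In the selfadjoint commuting case, $\frac12$-regular stationary solutions are projections. If the spectrum of $A$ is not lacunary, this fails for every $\sigma<\frac12$. However, every $\sigma$-regular stationary solution $P\ne I$ with $0<\sigma<\frac12$ satisfies
\[
\|I-P\|_{\Lc(H)}\ge\frac{\sin\pi\sigma}{1+\sin\pi\sigma},
\]
and no larger constant works for all $A$ (Theorem \ref{th:stat}).
\end{itemize}

The closest earlier results are those of \cite{AG1,AG2}. Uniqueness is proved in \cite[Theorem 4.13]{AG1} for solutions which are invertible at all times and whose inverses satisfy a domain condition. We show that this condition cannot be dropped (Remark \ref{rm:AG}), while Theorem \ref{th:uniq} assumes nothing about inverses. The commuting case is examined in \cite[Subsection 4.5]{AG1} and \cite[Section 5]{AG2}, and \cite[Theorem 4.7]{AG2} proves that $I$ is maximal in a class of stationary solutions.

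The description of stationary solutions by invariant subspaces goes back to Willems \cite{W}; infinite dimensional versions are in \cite{CDW,OI}. Unbounded solutions of discrete time Riccati equalities and inequalities are compared in \cite{AKP}, and uniqueness for Riccati equations of boundary control is treated in \cite{AB}. We know of no earlier result on the density of the solutions of a Riccati equation among its subsolutions.

Two ideas are borrowed. The first is to remove the defect of a subsolution by successive high frequency corrections. It is due to Nash \cite{Nash}, and De Lellis and Sz\'ekelyhidi \cite{DS} used it to prove non-uniqueness for the Euler equations. Our corrections are operators of rank two, and the main point is that each step removes a fraction of the defect which does not depend on the previous steps.

The second comes from the inverse spectral theory of Hankel operators \cite{MPT,GG}. In the selfadjoint commuting case the stationary RE turns out to ask for an isometry $W$ with $W^*A^{-1}=A^{-1}W$. Such isometries were studied by Niemiec \cite{Ni} and Martin \cite{Ma}, and the existence of non-unitary ones is known from these works. What Theorem \ref{th:stat} adds is their regularity theory.

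\subsection{Plan of the paper}

Section \ref{se:setting} contains the assumptions and the notion of solution. Section \ref{se:h} proves the $h$-principle and its consequences. Section \ref{se:reg} treats regular solutions, first in general (Subsection \ref{ss:uniq}) and then in the selfadjoint commuting case (Subsection \ref{ss:comm}). Three examples are given in Section \ref{se:ex}. The proofs of two auxiliary statements are in the Appendix.

\section{The minimum energy Riccati equation}\label{se:setting}

\subsection{Assumptions}

Norms, inner products and adjoints without a subscript refer to $X$. We write $(a\otimes b)z=\ip zb a$, and we complexify when necessary. The following is in force in the whole paper.

\begin{Assumption}\label{hp:main}
\begin{itemize}
\item[]
\item[(i)] $A$ is unbounded and generates a $C_0$-semigroup with $\|e^{tA}\|\le Me^{-\omega t}$, $\omega>0$;
\item[(ii)] $B\in\Lc(U,X)$ and $BB^*$ is coercive;
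\item[(iii)] $\Ran Q_\infty\subseteq D(A)$.
\end{itemize}
\end{Assumption}

Conditions like (iii) are familiar as sector conditions for Ornstein-Uhlenbeck semigroups \cite{G}. If $A$ is selfadjoint and commutes with $BB^*$, then (iii) holds because $Q_\infty=-\frac12A^{-1}BB^*$.

Put $C=BB^*$ and give $X$ the equivalent inner product $\ip{C^{-1}x}{y}$. This replaces $BB^*$, $Q_t$, $R$ by $I$, $Q_tC^{-1}$, $CR$. It changes neither $V$, $H$, $P$ nor the terms of \eqref{eq:RE}, and a selfadjoint $A$ commuting with $C$ remains selfadjoint. So \emph{we assume from now on that $BB^*=I$}, and we set
\[
Q=Q_\infty,\qquad Z=-AQ .
\]
The next statement is a form of \cite[Theorem 4.12]{AG1} adapted to our setting. It is proved in the Appendix.

\begin{Proposition}\label{pr:V}
\begin{itemize}
\item[]
\item[(i)] $Z\in\Lc(X)$, $Z+Z^*=I$, and the semigroup $e^{tA}$ is analytic.
\item[(ii)] For $0<t\le\infty$, $Q_t$ is an isomorphism of $X$ onto $D(A)$.
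\item[(iii)] The map $t\mapsto Q_t^{-1}$ is in $C^\infty(\,]0,\infty[\,;\Lc(D(A),X))$ and satisfies \eqref{eq:RE} for all $x,y\in D(A)$.
\end{itemize}
\end{Proposition}

For $r\ge0$ let $X_r=\Ran Q^r$, with norm $\|x\|_r=\|Q^{-r}x\|$. Thus $X_{1/2}=H$, $X_1=D(A)$, and $X_r=[X,D(A)]_r$ for $0<r<1$. We shall use the interpolation inequality (see \cite{Lu})
\begin{equation}\label{eq:interp}
\|T\|_{\Lc(X_{(1-\theta)a+\theta b})}\le\|T\|_{\Lc(X_a)}^{1-\theta}\,\|T\|_{\Lc(X_b)}^{\theta},\qquad 0\le\theta\le1 .
\end{equation}

\subsection{Solutions and subsolutions}

The formula $P=(RQ)^*$ is a bijection between the symmetric operators $R\in\Lc(D(A),X)$ and the elements of
\[
\Sc=\{P\in\Lc(X):\ PQ=QP^*\},
\]
and $P=QR$ on $D(A)$. Each $P\in\Sc$ has the same norm on $X_1$ as on $X$. By \eqref{eq:interp} we get, as in the theory of symmetrizable operators \cite{Lax},
\begin{equation}\label{eq:lax}
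\|P\|_{\Lc(X_r)}\le\|P\|_{\Lc(X)},\qquad 0\le r\le1 .
\end{equation}
Since $\ip{Px}{y}_H=\ip{Rx}{y}$ for $x,y\in D(A)$, the restriction of $P$ to $H$ is selfadjoint. We denote it by $P$ again. When we call $P$ nonnegative, we mean on $H$.

Let $J$ be an open interval and let $P:J\to\Sc$ be of class $C^1$ as a map into $\Lc(H)$. Its \emph{defect} is the selfadjoint operator on $X$ given by
\begin{equation}\label{eq:defect}
\Dc[P]=PZ+Z^*P^*-PP^*-P'Q=Z^*Z-F^*F-P'Q,\qquad F=P^*-Z .
\end{equation}
Substituting $x=Qz$, $y=Qw$, we see that \eqref{eq:RE} holds for all $x,y\in D(A)$ if and only if $\Dc[P]=0$.

\begin{Definition}\label{df:sol}
Such a map $P$ is a \emph{solution} if $\Dc[P](t)=0$ for every $t\in J$. It is a \emph{strict subsolution} if $P\in C(J;\Lc(X))$ and $\Dc[P](t)$ is coercive on $X$ for every $t\in J$. Constant maps are called \emph{stationary}.
\end{Definition}

\begin{Remark}\label{rm:cont}
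A nonnegative solution satisfies \cite[Definition 4.10]{AG1} with the fixed domain $D(A)$. For any solution, the identity $F^*F=Z^*Z-P'Q$ shows that $P$ is locally bounded in $\Lc(X)$ and that $\|F(\cdot)z\|$ is continuous. As $\ip{F(\cdot)z}{Qw}$ is continuous too, $F$ is strongly continuous. Hence $R(\cdot)x$ is continuous in $X$ for each $x\in D(A)$.
\end{Remark}

By Proposition \ref{pr:V} and \eqref{eq:lax}, $P_V(t)=(Q_t^{-1}Q)^*$ is a solution on $]0,\infty[$. It is smooth in $\Lc(X)$ and in $\Lc(H)$, and invertible on $X$. From $Q=Q_t+e^{tA}Qe^{tA^*}$ and analyticity we obtain
\begin{equation}\label{eq:PV}
P_V(t)\ge I\ \text{ on }H,\qquad P_V(t)-I=e^{tA}\big(Q_t^{-1}e^{tA}Q\big)^*\in\Lc(X,X_1).
\end{equation}

\section{The $h$-principle}\label{se:h}

\subsection{Strict subsolutions are limits of solutions}

We denote by $\|\cdot\|_{\rm tr}$ the trace norm of operators on $H$.

\begin{Theorem}\label{th:h}
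Suppose that Assumption \ref{hp:main} holds.
\begin{itemize}
\item[(i)] Let $\bar P$ be a strict subsolution on $J$ and let $\varepsilon:J\to\,]0,\infty[$ be continuous. There is a solution $P$ on $J$ such that
\[
\|P(t)-\bar P(t)\|_{\rm tr}+\|P'(t)-\bar P'(t)\|_{\rm tr}\le\varepsilon(t)\qquad\forall t\in J .
\]
Moreover $P-\bar P$, extended by zero outside $J$, is a $C^\infty$ map from $\R$ into the trace class of $H$.
\item[(ii)] Let $\bar P$ be a stationary strict subsolution and let $\varepsilon>0$. There is a stationary solution $P$ with $\|P-\bar P\|_{\rm tr}\le\varepsilon$.
\end{itemize}
\end{Theorem}

The operator $Q$ is selfadjoint and injective, and it is not onto because $A$ is unbounded. By the spectral theorem we may fix an orthonormal sequence $\{e_n\}$ in $X$ with
\begin{equation}\label{eq:en}
\|Qe_n\|\to0,\qquad\text{and hence}\qquad \|Qe_n\|_H^2=\ip{Qe_n}{e_n}\to0 .
\end{equation}
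The following lemma is the basic step of the construction.

\begin{Lemma}\label{lm:step}
Let $\bar P$ be a strict subsolution on $J$ and let $K\subset J$ be a compact interval. There is $\vartheta\in\,]0,1[$, depending only on $\bar P$ and $K$, with the following property. Let $z\in X\setminus\{0\}$ and let $P=\bar P+QN$ be a strict subsolution, where $N\in C^\infty(J;\Lc(X))$ has compact selfadjoint values. Then there is $f\in C_c^\infty(J;X)$ such that, for all large $n$,
\[
\widetilde P_n=P+Q(e_n\otimes f+f\otimes e_n)
\]
is a strict subsolution and
\[
\ip{\Dc[\widetilde P_n](t)z}{z}\le\vartheta\,\ip{\Dc[P](t)z}{z}\qquad\forall t\in K .
\]
\end{Lemma}

\begin{proof}
Fix a compact interval $K'\subset J$ containing $K$ in its interior. Write $\Dc,F$ and $\bar\Dc,\bar F$ for the operators \eqref{eq:defect} associated with $P$ and $\bar P$. They are norm continuous, so $\Dc$ and $\bar\Dc$ are uniformly coercive on $K'$. Set
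\[
\Lambda=1+\max_{K'}\|\bar F\bar\Dc^{-1}\bar F^*\|,\qquad \kappa=\frac1{8\sqrt\Lambda},\qquad\vartheta=1-\frac{\kappa^2}8 .
\]
Below, $o(1)$ denotes a quantity whose norm tends to $0$ as $n\to\infty$, uniformly on $K'$.

\emph{Step 1: a bound independent of $N$.} Both $F-\bar F=NQ$ and $\Dc-\bar\Dc$ are continuous paths of compact operators. Hence so is $F\Dc^{-1}F^*-\bar F\bar\Dc^{-1}\bar F^*$, and applied to $e_n$ it gives $o(1)$. Setting $h_n=F^*e_n$, we obtain for large $n$
\begin{equation}\label{eq:hn}
\|\Dc^{-1/2}h_n\|^2=\ip{F\Dc^{-1}F^*e_n}{e_n}\le\Lambda\qquad\text{on }K'.
\end{equation}
Moreover $\ip{h_n}z=\ip{e_n}{Fz}=o(1)$, since $\{F(t)z:t\in K'\}$ is compact.

\emph{Step 2: choice of $f$.} Put $d=\ip{\Dc z}z$ and $g_0=\kappa\,d^{-1/2}\Dc z$. Then $g_0$ is continuous, $\|\Dc^{-1/2}g_0\|=\kappa$ and $\ip{g_0}z=\kappa\sqrt d$. Since $\Ran Q$ is dense, a partition of unity gives $f_0\in C^\infty(K';X)$ with
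\[
\|\Dc^{-1/2}(Qf_0-g_0)\|\le\kappa/2\qquad\text{on }K'.
\]
Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $K$ and supported in the interior of $K'$. With $f=\chi f_0$ and $g=Qf$ we have
\begin{equation}\label{eq:g}
\|\Dc^{-1/2}g\|\le2\kappa\ \text{ on }K',\qquad \ip gz\ge\frac\kappa2\sqrt d\ \text{ on }K .
\end{equation}

\emph{Step 3: the new defect.} Nothing changes outside $K'$. On $K'$, by \eqref{eq:en},
\[
\widetilde P_n^*-Z=F+e_n\otimes g+f\otimes Qe_n=F+e_n\otimes g+o(1),
\]
\[
\widetilde P_n'Q=P'Q+Qe_n\otimes Qf'+Qf'\otimes Qe_n=P'Q+o(1).
\]
Therefore
\[
\Dc[\widetilde P_n]=\Dc-h_n\otimes g-g\otimes h_n-g\otimes g+o(1).
\]
By \eqref{eq:hn} and \eqref{eq:g},
\[
\Dc^{-1/2}\,\Dc[\widetilde P_n]\,\Dc^{-1/2}\ge\big(1-4\kappa\sqrt\Lambda-4\kappa^2-o(1)\big)I\ge\Big(\frac7{16}-o(1)\Big)I ,
\]
so $\widetilde P_n$ is a strict subsolution for large $n$. Finally, on $K$,
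\[
\ip{\Dc[\widetilde P_n]z}z=d-\ip gz^2+o(1)\le\Big(1-\frac{\kappa^2}4\Big)d+o(1).
\]
As $\min_Kd>0$, this is at most $\vartheta d$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:h}]
(i) Let $K_1\subset K_2\subset\dots$ be compact intervals exhausting $J$. Let $\{z_k\}$ be a sequence in which every element of a countable dense subset of $X\setminus\{0\}$ occurs infinitely often. Starting from $P_0=\bar P$, we proceed in stages. At stage $k$ we apply Lemma \ref{lm:step} with $K=K_k$ and $z=z_k$, one or more times, until the current subsolution $P_j$ satisfies
\begin{equation}\label{eq:stage}
0\le\ip{\Dc[P_j]z_k}{z_k}\le1/k\qquad\text{on }K_k .
\end{equation}
Each stage ends after finitely many steps, because $\vartheta$ does not change during the stage. We obtain strict subsolutions
\[
P_j=P_{j-1}+QN_j,\qquad N_j=e_{n_j}\otimes f_j+f_j\otimes e_{n_j},
\]
where $n_j$ is chosen after $f_j$ and may be taken as large as we like. For $x\in H$,
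\[
QN_jx=\ip x{Qf_j}_H\,Qe_{n_j}+\ip x{Qe_{n_j}}_H\,Qf_j .
\]
So, by \eqref{eq:en} and the compactness of the support of $f_j$, we can arrange that $n_j>n_{j-1}$ and that, for all $t\in J$,
\begin{equation}\label{eq:small}
\sum_{l=0}^j\|\partial_t^l\,QN_j(t)\|_{\rm tr}\le2^{-j}\min\{1,\varepsilon(t)\},\qquad \|Qe_{n_j}\|\,\|f_j(t)\|\le2^{-j}.
\end{equation}
Then $\sum_jQN_j$ and all its derivatives converge in trace norm, uniformly on $\R$. Thus $P=\bar P+\sum_jQN_j$, as a map into $\Lc(H)$, has the stated regularity and distance from $\bar P$.

To pass to the limit in the quadratic term we need strong convergence of $F_j=P_j^*-Z$. Fix $t\in J$ and $z\in X$. Since $\Dc[P_j]\ge0$, we have $F_j^*F_j\le Z^*Z-P_j'Q$, so the sequence $\{F_j(t)\}$ is bounded in $\Lc(X)$. Now
\[
F_jz=\bar Fz+\sum_{i\le j}\ip z{Qf_i}\,e_{n_i}+\sum_{i\le j}\ip z{Qe_{n_i}}\,f_i .
\]
The second series converges absolutely by \eqref{eq:small}. Hence the first has bounded partial sums. Its terms are orthogonal, so it converges as well.

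It follows that $P_j(t)^*$ converges strongly in $X$. The adjoint of the limit belongs to $\Sc$ and extends $P(t)$, and
\[
\ip{\Dc[P_j](t)z}z\to\ip{\Dc[P](t)z}z\qquad\forall z\in X .
\]
By \eqref{eq:stage}, for each $z$ in a dense set a subsequence of the left-hand side tends to $0$. Hence $\Dc[P](t)=0$.

(ii) If $\bar P$ and $N$ are constant, the proof of Lemma \ref{lm:step} works with a constant $f_0$ and without the cutoff $\chi$. The same iteration then gives a constant $P$.
\end{proof}

The proof does not use the sign of the linear part of the RE. It exploits the fact that the quadratic term has the same order as the linear one.

\subsection{The closure of the solution set and branching}

\begin{Corollary}\label{cor:closure}
Under Assumption \ref{hp:main}, the closure in $\Lc(H)$ of the set of stationary solutions is
\[
\Kc=\{P\in\Sc:\ PZ+Z^*P^*-PP^*\ge0\}.
\]
This set is convex and consists of nonnegative operators. For $0<\theta<1$, the operator $\theta I$ is a limit of stationary solutions even in trace norm.
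\end{Corollary}

\begin{proof}
An element of $\Sc$ lies in $\Kc$ if and only if $\|(P^*-Z)z\|\le\|Zz\|$ for all $z$. So $\Kc$ is convex and compact in the weak operator topology of $\Lc(X)$, and therefore closed in $\Lc(H)$.

Since $Z+Z^*=I$, we have $\Dc[\theta I]=\theta(1-\theta)I$, so $\theta I$ is a strict subsolution. The defect is a concave function of $P$. Hence $(1-\tau)P+\frac\tau2I$ is a strict subsolution for $P\in\Kc$ and $0<\tau\le1$. The density claims now follow from Theorem \ref{th:h}(ii).

Finally let $P\in\Kc$, $x\in D(A)$ and $y(t)=e^{tA}x$. Then
$\frac{\mathrm d}{\mathrm dt}\ip{Ry}y=2\ip{Ay}{Ry}\le-\|Ry\|^2$, and $\ip{Ry}y\to0$ as $t\to\infty$. So $\ip{Px}x_H=\ip{Rx}x\ge0$.
\end{proof}

\begin{Corollary}\label{cor:branch}
Suppose that Assumption \ref{hp:main} holds and let $0<t_1<t_2$. There is a nonnegative solution $P\in C^\infty(\,]0,\infty[\,;\Lc(H))$ with
\[
P(t)=P_V(t)\ \text{ for }t\le t_1,\qquad P(t)=0\ \text{ for }t\ge t_2 .
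\]
\end{Corollary}

\begin{proof}
Let $\phi$ be smooth and nonincreasing, with $\phi=1$ on $]0,t_1]$, $0<\phi<1$ on $J=\,]t_1,t_2[$ and $\phi=0$ on $[t_2,\infty[$. From $\Dc[P_V]=0$ we get
\[
\Dc[\phi P_V]=\phi(1-\phi)P_VP_V^*-\phi'P_VQ .
\]
Here $P_V$ is invertible on $X$ and $P_VQ=QQ_t^{-1}Q\ge0$. So $\phi P_V$ is a strict subsolution on $J$. Apply Theorem \ref{th:h}(i) with $\varepsilon=\phi/2$, and set $P=\phi P_V$ outside $J$. The resulting map is smooth, and $P\ge\frac\phi2I$ by \eqref{eq:PV}. At each $t\notin J$, including $t_1$ and $t_2$, the pair $(P,P')$ equals $(P_V,P_V')$ or $(0,0)$. Hence the RE holds there too.
\end{proof}

\begin{Remark}\label{rm:AG}
Repeat this proof on $J=\,]t_1,\infty[$, with $\frac12<\phi<1$ on $J$ and $\varepsilon=(1-\phi)/2$. We get a smooth solution $P\ge\frac14I$ which equals $P_V$ exactly for $t\le t_1$. Since our systems are null controllable in any time $T_0\le t_1$, this solution satisfies all hypotheses of \cite[Theorem 4.13]{AG1} except the inclusion $P(t)^{-1}Q(D(A^*))\subseteq D(A)$. That hypothesis therefore cannot be dropped.
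\end{Remark}

\section{Regular solutions}\label{se:reg}

\begin{Definition}
Let $0\le\sigma\le\frac12$. An operator $P\in\Sc$ is \emph{$\sigma$-regular} if $P(X_{1+\sigma})\subseteq X_{1+\sigma}$, or equivalently $P^*(X_\sigma)\subseteq X_\sigma$. A solution is $\sigma$-regular if each of its values is.
\end{Definition}

By the closed graph theorem $P^*$ is then bounded on $X_\sigma$. No uniformity in time is required. Every solution is $0$-regular.

\subsection{A uniqueness result}\label{ss:uniq}

We need the following assumption, which says that $X_{1+\sigma}=\{x\in D(A):Ax\in X_\sigma\}$. It holds for every $\sigma$ in the selfadjoint commuting case, where $Z=\frac12I$.

\begin{Assumption}\label{hp:sigma}
The operator $Z$ maps $X_\sigma$ onto $X_\sigma$.
\end{Assumption}

\begin{Theorem}\label{th:uniq}
Let $0<\sigma\le\frac12$ and suppose that Assumptions \ref{hp:main} and \ref{hp:sigma} hold. Let $P$ be a $\sigma$-regular solution on an open interval $J\subseteq\,]0,\infty[$. If $P(t_0)=P_V(t_0)$ for some $t_0\in J$, then $P=P_V$ on $J$.
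\end{Theorem}

By Corollary \ref{cor:branch} this is false for $\sigma=0$. As in \cite{AG1}, we shall reduce the RE to a Lyapunov equation by inverting $P$. The new point is that the RE itself provides the regularity of the inverse.

\begin{Lemma}\label{lm:inv}
Let $0<\sigma\le\frac12$ and suppose that Assumptions \ref{hp:main} and \ref{hp:sigma} hold. There is $\eta>0$ such that $P(D(A))=D(A)$ whenever $P\in\Sc$ has the following properties:
\begin{itemize}
\item[(a)] $P$ is $\sigma$-regular and coercive on $H$;
\item[(b)] $Y:=PZ+Z^*P^*-PP^*\in\Lc(X,X_\sigma)$;
\item[(c)] $P=I+E_0+E_1$, with $E_0\in\Lc(X,X_\sigma)$ and $\|E_1\|_{\Lc(X_\sigma)}\le\eta$.
\end{itemize}
\end{Lemma}

\begin{proof}
Since $Z$ is injective, it is an isomorphism of $X_\sigma$. Choose $c_0,c_1>0$ with
\[
\|Zz\|_\sigma\ge c_0\|z\|_\sigma,\qquad\|(Z+r)z\|_\sigma\le c_1(1+r)\|z\|_\sigma\qquad\forall z\in X_\sigma,\ r\ge0,
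\]
and set $\eta=c_0/(2c_1)$. Using $Z^*=I-Z$, one checks the identity
\[
(Z^*-P)(P^*+r)=Y-(1+r)Z-(P-I)(Z+r).
\]
The operator $Z^*-P=I-Z-P$ is bounded on $X_\sigma$ by \eqref{eq:lax}. Hence (b) and (c) give, with constants $c$ independent of $r\ge0$ and $z\in X_\sigma$,
\[
\frac{c_0}2(1+r)\|z\|_\sigma\le c\,\|(P^*+r)z\|_\sigma+c\,(1+r)\|z\| .
\]
As $\sigma>0$, the spectral theorem gives $\|z\|\le\delta\|z\|_\sigma+c_\delta\|Q^{1/2}z\|$ for every $\delta>0$. By coercivity,
\[
\|Q^{1/2}z\|=\|Qz\|_H\le c\,\|(P+r)Qz\|_H=c\,\|Q^{1/2}(P^*+r)z\| .
\]
Combining these estimates we find
\[
\|z\|_\sigma\le c\,\|(P^*+r)z\|_\sigma\qquad\forall z\in X_\sigma,\ r\ge0 .
\]
For large $r$ the operator $P^*+r$ is invertible on $X_\sigma$. By the method of continuity so is $P^*$, which means that $P$ is invertible on $X_{1+\sigma}$. It is also invertible on $X_{1/2}$. By \eqref{eq:interp}, $P^{-1}$ is bounded on $X_1=D(A)$.
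\end{proof}

\begin{proof}[Proof of Theorem \ref{th:uniq}]
The set where $P=P_V$ is closed in $J$, so it suffices to prove equality near $t_0$. By Remark \ref{rm:cont}, $P$ is locally bounded in $\Lc(X)$. It is continuous in $\Lc(H)$, so by \eqref{eq:interp} it is continuous in $\Lc(X_\sigma)$. Hence, for $t$ near $t_0$, Lemma \ref{lm:inv} applies to $P(t)$ with
\[
Y=P'(t)Q\in\Lc(X,H),\qquad E_0=P_V(t_0)-I,\qquad E_1=P(t)-P(t_0);
\]
here we use both parts of \eqref{eq:PV}.

For such $t$ let $\Sigma(t)=P(t)^{-1}Q$, the inverse being taken in $\Lc(H)$. This is a $C^1$ path of selfadjoint operators on $X$. Given $w\in X$, the vector $x=\Sigma(t)w$ lies in $D(A)$ by the lemma, and $R(t)x=w$. We may therefore test the RE on $x$:
\[
\frac{\mathrm d}{\mathrm dt}\ip{\Sigma(t)w}w=\frac{\mathrm d}{\mathrm dt}\ip{P(t)^{-1}Qw}{Qw}_H=-\ip{P'(t)x}x_H=2\ip{A\Sigma(t)w}w+\|w\|^2 .
\]
The operators $Q_t$ satisfy the same equation. So, if $\Delta(t)=\Sigma(t)-Q_t$ and $w\in D(A^*)$, the function $s\mapsto\ip{\Delta(s)e^{(t-s)A^*}w}{e^{(t-s)A^*}w}$ has zero derivative. Thus
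\[
\Delta(t)=e^{(t-s)A}\Delta(s)e^{(t-s)A^*}\qquad\text{for $s\le t$, both near $t_0$.}
\]
The operators of an analytic semigroup are injective, and so their adjoints have dense range. Hence $\Delta(t_0)=0$ implies $\Delta=0$ on both sides of $t_0$. This gives $R(t)=Q_t^{-1}$ near $t_0$.
\end{proof}

\subsection{The selfadjoint commuting case}\label{ss:comm}

Suppose now that $A$ is selfadjoint and commutes with $BB^*$. After our normalization,
\[
Q=-\tfrac12A^{-1},\qquad Z=\tfrac12I,\qquad X_r=D((-A)^r).
\]
For constant $P$ put $W=2P^*-I$. Then $\Dc[P]=\frac14(I-W^*W)$, so the stationary solutions are exactly the operators
\begin{equation}\label{eq:W}
P=\tfrac12(I+W^*),\qquad\text{where}\quad W^*W=I,\quad W^*Q=QW .
\end{equation}
When $W$ is a unilateral shift, the last condition says that the matrix of $Q$ is a Hankel matrix. Note that $P$ is $\sigma$-regular if and only if $W(X_\sigma)\subseteq X_\sigma$.

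We say that the spectrum of $A$ is \emph{not lacunary} if there is $q>1$ such that the spectrum of $-A$ meets $]\lambda,q\lambda[$ for all large $\lambda$.

\begin{Theorem}\label{th:stat}
Suppose that Assumption \ref{hp:main} holds and that $A$ is selfadjoint and commutes with $BB^*$.
\begin{itemize}
\item[(i)] The $\frac12$-regular stationary solutions are exactly the orthogonal projections which commute with $A$.
\item[(ii)] If the spectrum of $A$ is not lacunary, there is a stationary solution which is $\sigma$-regular for every $\sigma<\frac12$ and is not a projection.
\item[(iii)] If $0<\sigma<\frac12$ and $P\ne I$ is a $\sigma$-regular stationary solution, then
\[
\|I-P\|_{\Lc(H)}\ge\frac{\sin\pi\sigma}{1+\sin\pi\sigma}.
\]
For the operator $A$ of Subsection \ref{ss:WH} this constant is optimal, for every $\sigma$.
\end{itemize}
\end{Theorem}

For part (ii) we need an estimate, which is proved in the Appendix.

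\begin{Lemma}\label{lm:square}
Let $q>1$. For $k\ge k_0$ let $v_k$ be a unit vector in the spectral subspace of $Q$ for $]q^{-k-1},q^{-k}]$. Put
\[
w=\sum_{k\ge k_0}q^{-k/2}v_k,\qquad g_r=(Q^2+r^2)^{-1}w,\qquad a(r)=\ip{g_r}w .
\]
Then $1+a(r)\ge c/r$ for some $c>0$ and all $r>0$. Moreover, for $-\frac12<\alpha<\frac32$,
\begin{equation}\label{eq:square}
\int_0^\infty r^{2-2\alpha}\ip{Q^\alpha g_r}x^2\ud r\le c_\alpha\|x\|^2\qquad\forall x\in X .
\end{equation}
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{th:stat}]
Let $P$ and $W$ be as in \eqref{eq:W}. Since $W^*\in\Sc$, it is a contraction on every $X_r$ with $0\le r\le1$, and it is selfadjoint on $H$. We begin with two observations.

First, suppose that $W$ is onto. Then $W=(W^*)^{-1}$ also belongs to $\Sc$. So $W^*$ and its inverse are selfadjoint contractions on $H$, whence $(W^*)^2=I$. It follows that $W=W^*$ commutes with $Q$, and $P$ is an orthogonal projection commuting with $A$. Conversely, if $P^2=P$ then $W^2=I$, so $W$ is onto.

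Second, suppose that $W$ is not onto and that $P$ is $\sigma$-regular. The projection $I-WW^*$ is nonzero and leaves the dense subspace $X_\sigma$ invariant. Hence
\begin{equation}\label{eq:xi}
\text{there is $\xi\in X_\sigma\setminus\{0\}$ with $W^*\xi=0$.}
\end{equation}

(i) An orthogonal projection commuting with $A$ is clearly a $\frac12$-regular stationary solution. Conversely, let $P$ be $\frac12$-regular. If $W$ were not onto, then $\xi$ and $W\xi$ would lie in $H$, and
\[
\|\xi\|_H^2=\ip{W^*W\xi}\xi_H=\ip{W\xi}{W^*\xi}_H=0 ,
\]
a contradiction.

(ii) By hypothesis there are vectors $v_k$ as in Lemma \ref{lm:square}. Let $T=(Q^2+w\otimes w)^{1/2}$. This operator is injective, and its range contains $\Ran Q$ and $w$, because $T^2\ge Q^2$ and $T^2\ge w\otimes w$. Put
\[
W=T^{-1}Q\in\Lc(X),\qquad v=T^{-1}w .
\]
From $T(WW^*+v\otimes v)T=T^2$ we get $WW^*=I-v\otimes v$. The rank one resolvent formula reads
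\begin{equation}\label{eq:SM}
(T^2+r^2)^{-1}=(Q^2+r^2)^{-1}-\frac{g_r\otimes g_r}{1+a(r)} .
\end{equation}
It gives
\[
\|v\|^2=\lim_{r\to0}\ip{(T^2+r^2)^{-1}w}w=\lim_{r\to0}\frac{a(r)}{1+a(r)}=1 .
\]
So $WW^*$ is a projection different from $I$. As $W$ is injective, it is an isometry, and it is not onto. Since $Q=TW=W^*T$, the operator $QW=W^*TW$ is selfadjoint. Thus \eqref{eq:W} defines a stationary solution which is not a projection.

It remains to prove that $W(X_\sigma)\subseteq X_\sigma$ for $0<\sigma<\frac12$. Apply \eqref{eq:SM} to $Qx$ and integrate in $r$. By the spectral theorem and the identity $\frac2\pi\int_0^\infty\lambda(\lambda^2+r^2)^{-1}\ud r=1$ for $\lambda>0$,
\[
\ip{(I-W)x}y=\frac2\pi\int_0^\infty\frac{\ip{Qg_r}x\ip{g_r}y}{1+a(r)}\ud r\qquad\forall x,y\in X .
\]
Let $x\in X$ and $y\in X_\sigma$. Lemma \ref{lm:square}, with $\alpha=1+\sigma$ and $\alpha=-\sigma$, and the Cauchy-Schwarz inequality yield
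\[
|\ip{(I-W)Q^\sigma x}{Q^{-\sigma}y}|\le c\int_0^\infty r^{-\sigma}|\ip{Q^{1+\sigma}g_r}x|\cdot r^{1+\sigma}|\ip{Q^{-\sigma}g_r}y|\ud r\le c\,\|x\|\,\|y\| .
\]
Since $Q^{-\sigma}$ is selfadjoint with domain $X_\sigma$, we conclude that $WQ^\sigma x\in X_\sigma$.

(iii) If $P\neq I$ is a projection, then $\|I-P\|_{\Lc(H)}=1$. Otherwise take $\xi$ as in \eqref{eq:xi}, and suppose that the inequality fails. Then there are $0<m<\mu<\sin\pi\sigma$ such that $\|I-P\|_{\Lc(H)}\le m/(1+m)$. So the spectrum of $W^*$ on $H$ lies in $[\frac{1-m}{1+m},1]$. For $\rho<1$ close to $1$, the function
\[
\zeta(z)=\mu\,\frac{1+\rho z}{1-\rho z}
\]
maps this interval into $[1,\infty[$, and it maps the disc $|z|<1/\rho$ into the right half-plane.

The cosine maps the strip $|\operatorname{Re}\theta|<\pi/2$ onto the right half-plane, identifying only $\theta$ and $-\theta$. Hence, for $n>0$, the function $\cosh(n\arccos\zeta)$ is holomorphic for $\operatorname{Re}\zeta>0$. Its modulus is at most $e^{n\pi/2}$ there, and at most $1$ on $[1,\infty[$, where $\arccos\zeta$ is purely imaginary.

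Let $f_n(z)=\cosh(n\arccos\zeta(z))$ and define $f_n(W^*)$ by the Taylor series. Its norm on $X$ is at most $e^{n\pi/2}$ by von Neumann's inequality. Its norm on $H$ is at most $1$ by the spectral theorem. Since $f_n(W^*)\xi=f_n(0)\xi$, inequality \eqref{eq:interp} gives
\[
\cosh(n\arccos\mu)\le\|f_n(W^*)\|_{\Lc(X_\sigma)}\le e^{(1-2\sigma)n\pi/2}.
\]
Letting $n\to\infty$ we obtain $\arccos\mu\le\frac\pi2-\pi\sigma$, that is $\mu\ge\sin\pi\sigma$. This is a contradiction. Optimality is proved in Subsection \ref{ss:WH}.
\end{proof}

\section{Examples}\label{se:ex}

\subsection{The Landau-Ginzburg model}

As in \cite[Subsection 5.2]{AG1}, let $X=U=H^{-1}(0,\pi)$, let $B=I$, and let $A$ be the Dirichlet Laplacian. Then $H=L^2(0,\pi)$ and $X_{1+\sigma}=H^{1+2\sigma}\cap H^1_0$ for $0\le\sigma\le\frac12$. The eigenvalues $-n^2$ are not lacunary, so all our theorems apply. A stationary solution is a selfadjoint operator $P$ on $L^2$ which leaves $H^1_0$ invariant and satisfies
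\[
\int_0^\pi|(2Px-x)'|^2=\int_0^\pi|x'|^2\qquad\forall x\in H^1_0 .
\]
The norm limits of these operators are described by the same condition with $\le$ in place of $=$. The solutions which leave $H^2\cap H_0^1$ invariant are the projections onto sets of Fourier modes. Invariance of $H^s\cap H^1_0$ for all $1\le s<2$ does not suffice for this conclusion. For time dependent solutions, invariance for a single $s\in\,]1,2]$ prevents branching from the value function.

\subsection{Convection-diffusion with a variable control weight}

Here $A$ need not be selfadjoint or commute with $BB^*$. Let $\Omega\subset\R^d$ be bounded and smooth, let $X=U=L^2(\Omega)$ with its usual inner product, and set
\[
Ax=\Delta x+\beta\cdot\nabla x+\gamma x,\quad D(A)=H^2\cap H^1_0,\qquad Bu=bu .
\]
We suppose that $\beta,\gamma,b$ are smooth on $\overline\Omega$, that $b>0$ on $\overline\Omega$, and that $e^{tA}$ is exponentially stable. We check Assumption \ref{hp:main}(iii), and Assumption \ref{hp:sigma} for $0<\sigma<\frac14$. In this range $[X,D(A)]_\sigma=H^{2\sigma}(\Omega)$.

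Let $-L$ be the Dirichlet Laplacian and let $S=\frac14(b^2L^{-1}+L^{-1}b^2)$. This operator is selfadjoint and has range in $D(A)$. Since the commutator of $L$ and $b^2$ has order one,
\[
AS=-\tfrac12b^2+E,\qquad\text{with }E,E^*\in\Lc(L^2,H^1).
\]
Differentiating $\ip{Se^{tA^*}z}{e^{tA^*}z}$ and integrating over $]0,\infty[$, we obtain
\[
Q_\infty=S+\int_0^\infty e^{tA}(E+E^*)e^{tA^*}\ud t .
\]
For $\sigma<\tau<\frac14$, the norm of $Ae^{tA}$ from $H^{2\tau}$ to $H^{2\sigma}$ is $O(t^{\tau-\sigma-1})$ near $0$ and decays exponentially. Hence $\Ran Q_\infty\subseteq D(A)$, and the operator $Z$ of the normalized system is
\[
Z=-AQ_\infty b^{-2}=\tfrac12I+\widetilde E,\qquad \widetilde E\in\Lc(L^2,H^{2\sigma}).
\]
It is bijective on $L^2$ by Proposition \ref{pr:V}, and therefore on $H^{2\sigma}$. So Theorem \ref{th:h} and its corollaries apply, and Theorem \ref{th:uniq} applies for $0<\sigma<\frac14$.

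\subsection{A Wiener-Hopf solution}\label{ss:WH}

This example completes the proof of Theorem \ref{th:stat}(iii). Let $X=U=L^2(\,]0,\infty[\,,\frac12e^{-u}\mathrm du)$, let $B=I$, and let $A$ be multiplication by $-e^u$. Then $H=L^2(0,\infty)$ and $X_r=L^2(e^{(2r-1)u}\mathrm du)$. Fix $0<\sigma<\frac12$ and $\sin\pi\sigma<m<1$, and define on $H$
\[
(Gp)(u)=\frac m\pi\int_0^\infty\frac{e^{(u+v)/2}}{e^u+e^v}\,p(v)\ud v,\qquad P=(I+G)^{-1}.
\]
The kernel equals $\frac m{2\pi}\operatorname{sech}\frac{u-v}2$, so $G$ is the Wiener-Hopf operator with symbol $m/\cosh\pi\lambda$. Hence $0\le G\le mI$ and
\[
0<\|I-P\|_{\Lc(H)}\le\frac m{1+m}.
\]
We show that $P$ is a $\sigma$-regular stationary solution. Optimality then follows by letting $m\downarrow\sin\pi\sigma$.

\emph{Regularity.} The reciprocal of the symbol of $I+G$ is $\psi(\lambda)=\cosh\pi\lambda/(m+\cosh\pi\lambda)$. It is holomorphic and bounded in a strip slightly wider than $|\operatorname{Im}\lambda|\le\frac12+\sigma$, because $m>\sin\pi\sigma$.

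We use Krein's theorem \cite{K} on Wiener-Hopf operators with integrable kernel and nonvanishing symbol of index zero. It gives $\psi=\psi_+\psi_-$, where $\psi_+^{\pm1}$ and $\psi_-^{\pm1}$ are bounded and holomorphic in the upper and lower half-plane respectively, and continuous up to the real axis. It also states that $P$ is the product of the two Wiener-Hopf operators with symbols $\psi_\pm$. The relations $\psi_\pm=\psi/\psi_\mp$ extend both factors boundedly to the strip. By the Paley-Wiener theorem they are bounded Fourier multipliers on $L^2(\R,e^{2su}\mathrm du)$ for $|s|\le\frac12+\sigma$. So $P$ is bounded on $X_1$ and on $X_{1+\sigma}$, and $R=-2AP$ is a symmetric element of $\Lc(D(A),X)$.

\emph{The equation.} Let $x\in X_{1+\sigma}$ and $p=Px$. Then $p$ and $Gp=x-p$ belong to $X_{1+\sigma}$. In particular the integral $\ell(p)=\int_0^\infty e^{v/2}p(v)\ud v$ converges absolutely. By dominated convergence $e^{u/2}(Gp)(u)\to\frac m\pi\ell(p)$ as $u\to\infty$. As this function is square integrable, $\ell(p)=0$. Symmetrizing the double integral, we get
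\[
-2\ip{Ax}{Rx}-\|Rx\|^2=4\ip{AGp}{Ap}=2\int_0^\infty e^u\,p\,Gp\ud u=\frac m\pi\,\ell(p)^2=0 .
\]
By density the RE holds on $D(A)$.

\begin{Remark}
Formally, $G$ is the controllability operator in $H$ of an additional scalar control with profile proportional to $e^{u/2}$. So $P$ is the minimum energy of a system with one more actuator, which is too singular to leave a term in the RE.

The set $\{x\in X_{3/2}:Px\in X_{3/2}\}$, on which the RE is tested in \cite[Subsection 4.5]{AG1}, is dense in $H$. Indeed it contains $p+Gp$ for all compactly supported $p\in H$ with $\ell(p)=0$. For a constant invertible solution the formula of \cite[Theorem 4.15]{AG1} would give $P=I$. That formula therefore also needs a hypothesis beyond density of the domain.
\end{Remark}

\appendix
\section{Proofs}

\noindent\textbf{Proof of Proposition \ref{pr:V}.}
(i) The operator $Z$ is bounded by the closed graph theorem. For $z\in D(A^*)$, integrating the derivative of $e^{sA}e^{sA^*}z$ in the weak sense gives the Lyapunov equation $AQz+QA^*z=-z$. This means $Z+Z^*=I$. So $Z$ is coercive, hence invertible, and $Q$ is an isomorphism of $X$ onto $D(A)$. For $\operatorname{Re}\lambda\ge0$ we have
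\[
\operatorname{Re}\ip{(\lambda-A)Qz}z\ge\tfrac12\|z\|^2,\qquad\text{whence}\qquad\|A(\lambda-A)^{-1}\|\le2\|Z\| .
\]
Thus the semigroup is analytic.

(ii) Let $0<t<\infty$. Since $Q_t=Q-e^{tA}Qe^{tA^*}$, the operator
\[
Z_t:=-AQ_t=Z-e^{tA}Ze^{tA^*}
\]
is bounded, depends smoothly on $t$, and satisfies $Z_t+Z_t^*=I-e^{tA}e^{tA^*}$. Moreover $t\|e^{tA^*}z\|^2\le M^2\ip{Q_tz}z$. With $k=M^2/(2t)$ we obtain
\[
\ip{(k-A)Q_tz}z=k\ip{Q_tz}z+\tfrac12\|z\|^2-\tfrac12\|e^{tA^*}z\|^2\ge\tfrac12\|z\|^2 .
\]
So $(k-A)Q_t$ is invertible on $X$, which proves the claim.

(iii) The map $Q_t^{-1}=-Z_t^{-1}A$ is smooth. For $x\in D(A)$ and $z=Q_t^{-1}x$,
\[
\frac{\mathrm d}{\mathrm dt}\ip{Q_t^{-1}x}x=-\|e^{tA^*}z\|^2=2\ip{Z_tz}z-\|z\|^2=-2\ip{Ax}z-\|z\|^2 .
\]
Polarization gives \eqref{eq:RE}.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lm:square}.}
If $q^{-k-1}<r\le q^{-k}$ with $k\ge k_0$, the $k$-th term of $w$ alone gives $a(r)\ge q^k/2\ge1/(2qr)$. If $r>q^{-k_0}$, then $1\ge q^{-k_0}/r$. This proves the first claim.

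Note that $w$ and $g_r$ belong to the domain of $Q^\alpha$ for $\alpha>-\frac12$. Let $x_k$ be the projection of $x$ on the spectral subspace of $Q$ for $]q^{-k-1},q^{-k}]$. For $j\in\mathbb Z$ and $q^{-j-1}<r\le q^{-j}$,
\[
r^{3/2-\alpha}\,|\ip{Q^\alpha g_r}x|\le c\sum_{k\ge k_0}\gamma_{j-k}\,\|x_k\|,\qquad\text{where }\ \gamma_n=\frac{q^{n(\alpha+1/2)}}{1+q^{2n}} .
\]
The sequence $\{\gamma_n\}_{n\in\mathbb Z}$ is summable because $0<\alpha+\frac12<2$. Square, integrate with respect to $\mathrm dr/r$ and sum over $j$. Young's inequality for convolutions then bounds the left-hand side of \eqref{eq:square} by $c_\alpha\sum_k\|x_k\|^2\le c_\alpha\|x\|^2$.\qed

\end{document}
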